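# How Far Ahead Can Causal Effects Be Forecast? Minimax Horizons with Unmeasured Finite-State Markov Effect Modifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** G-computation formulas for the effect of a future intervention require all time-varying effect modifiers to be measured. We ask how far ahead an average effect can be forecast when this fails. We observe $N$ independent units with bounded outcomes for $T$ periods. Within each unit, the measured and unmeasured modifiers jointly follow a time-invariant Markov chain on a fixed finite set. Dynamics and effects may differ arbitrarily between units. We assume no stationarity, mixing, or overlap between past and future states. Let $d=\min\{T,\log N\}$. If the unmeasured modifiers have $h\ge2$ joint levels and transitions are unrestricted, the limit of uniformly consistent forecasting is the date $T\,d^{2/h+o(1)}$, whatever the number of measured levels. We prove this for a staggered rollout with known assignment probabilities and treatment overlap. We also prove it for recurring treatments with overlap whose unknown probabilities depend on measured modifiers and on unmeasured time-invariant confounders. In the rollout setting, if no modifier is measured and each state persists with probability bounded below, the $o(1)$ disappears and $h$ is replaced by the length of the longest cycle in the transition diagram, taken to be at least two.

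## 1. Introduction

### 1.1 Background

A policy is usually evaluated because someone must decide whether to use it later. By that date, the conditions that determine its effect will have changed. Forastiere, Li and Baccini (2024) formalized this problem and identified future effects by temporal g-computation. Their formulas require that a finite measured history contain all effect modifiers, that this history evolve by a stable law shared by comparable units, and that future histories stay within the support of past ones. The last condition is called recursive positivity.

Those authors regard unmeasured modifiers, such as preventive behavior and viral mutation, as a main threat to their approach. They also expect forecasts to deteriorate as the target date recedes. Their results do not say whether anything can be forecast once a modifier is unmeasured, or for how long.

Later work handles latent variation through structure shared across units. Parikh et al. (2026) use separable time factors and anchor trials run at the target date. Shen (2026) obtains inference at fixed horizons from a low-rank model whose time factors obey linear recurrences. Lan, Kallus and Chou (2026) study effect modification by the states of a hidden Markov model. Panel methods allow unrestricted differences between units (Chernozhukov et al., 2013; Browning and Carro, 2014), but the heterogeneity there is fixed over time. To our knowledge, no forecasting limit is available when a modifier is unmeasured, changes over time, and has different dynamics in different units.

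### 1.2 Objectives

We determine this limit for independent units with finite-state, time-invariant Markov modifiers. Suppose the unmeasured modifiers have $h\ge2$ joint levels and may interact in any way with the measured ones. Under the designs of Sections 4 and 5, the forecast horizon is

$$T\,\big(\min\{T,\log N\}\big)^{2/h+o(1)}. \tag{1}$$

Three conclusions follow.

* Unmeasured modifiers of this kind do not make forecasting impossible. The attainable horizon is a growing multiple of the observed window.
* They do impose a limit on every method. An accurate forecast at date $rT$ requires both $T$ and $\log N$ to be at least of order $r^{h/2-o(1)}$.
* The exponent counts only the unmeasured levels. Measured modifiers can drive the unmeasured ones, and be driven by them, without changing it.

The third conclusion is the hardest to prove. Data reveal only noncommuting products of blocks of each unit's transition matrix. We approximate a high power of that matrix by short products of this kind, eliminating one measured level at a time over a sequence of time scales.

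Several ideas come from elsewhere. Approximation of high powers by low-degree polynomials goes back to Newman and Rivlin (1976). Its connection with random walks appears in Carne (1985), Sachdeva and Vishnoi (2014), and, for complex regions with cusps, Cowal, Marshall and Pollock (2025). The influence of corner angles on polynomial inequalities is classical (Szegő, 1925), and the angle relevant here is that of Dmitriev and Dynkin (1946). Signed weights give a logarithmic gain in prediction range for unseen species (Orlitsky, Suresh and Wu, 2016). The scale $\min\{T,\log N\}$ arises in learning a population of coins (Vinayak et al., 2019).

Section 2 gives the notation and Section 3 an example. Sections 4 and 5 treat point and time-varying treatments. Section 6 describes the limits of the results, and Section 7 concludes. All proofs are in the Appendix.

## 2. Notation and Set Up

Units $i=1,\dots,N$, with $N\ge3$, are independent and identically distributed. They are observed at dates $0,\dots,T$, with $T\ge1$. The future intervention starts at date $H>T$.

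Each unit has an unmeasured time-invariant type $U_i$, whose dimension and distribution are unrestricted. Its time-varying modifiers form a state $W_{it}$ in a known set $\mathcal W$ with $n$ elements. We measure only $X_{it}=x(W_{it})\in\{1,\dots,k\}$, for a known map $x$. The case $k=1$ means that no modifier is measured. We write $\overline X_{it}=(X_{i0},\dots,X_{it})$.

A known directed graph $\mathcal G$ on $\mathcal W$, the *transition diagram*, lists the permitted one-period moves. It contains every self-loop and at least one other edge. The complete graph expresses no prior knowledge. Two numbers summarize what is hidden:

* $\ell$ is the length of the longest simple cycle of $\mathcal G$ on which $x$ is constant;
* $h$ is the largest number of mutually reachable states that share one value of $x$.

Each is set to $2$ if it would otherwise be smaller, so $2\le\ell\le h\le n$. When $\mathcal W=\{1,\dots,k\}\times\{1,\dots,h\}$, the first coordinate is measured and $\mathcal G$ is complete, both numbers equal $h$.

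We fix $\eta\in(0,1/2]$. Positive constants $c,C$ may change from line to line. They depend only on $\mathcal G$, $x$, $\eta$, and any fixed exponent or intervention length in the statement. They never depend on $N$, $T$, $H$, or the law of the data.

## 3. A Motivating Example: Variants and Preventive Behavior

Consider the source paper's question of whether a restriction used in one epidemic wave will work in another. Let $X_{it}$ be the recorded alert level of an area. Two unrecorded features may modify the effect.

The first is the locally dominant variant. Suppose it moves through a finite sequence and never returns to an earlier variant. States with different variants are then not mutually reachable. Hence $\ell=h=2$, however many variants there are, and the horizon is $T d^{1-o(1)}$ with $d=\min\{T,\log N\}$.

The second is behavior. Suppose an area can pass from relaxed to worried to compliant to fatigued and back to relaxed, with no change in alert level. Then $\ell=h=4$, with or without the variants, and the horizon is $Td^{1/2-o(1)}$.

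The reason for the difference is that hidden cycles produce oscillations in the effect. Areas that oscillate at different speeds can nearly cancel throughout the observed window and stop cancelling afterwards. Longer cycles allow less damping per oscillation, so the cancellation can end sooner.

## 4. Predicting the Impact of a Point Treatment

### 4.1 Potential outcomes and causal estimand

Here $W_{it}$ is the state of a unit that has not been treated before $t$. Let $Y_{it}(1)\in[0,1]$ be its outcome if the intervention starts at $t$, and let $Y_{it}(0)\in[0,1]$ be the corresponding outcome if it never starts. Both may be measured after a fixed latency. The intervention may alter later states in any way. The estimand is

$$\theta_H=\mathbb E[Y_{iH}(1)-Y_{iH}(0)].$$

**Assumption 1 (Unit-specific dynamics).** Given $U_i$, the process $(W_{it})_{t\ge0}$ is a time-homogeneous Markov chain. Its transition matrix $P_i$ is supported on $\mathcal G$. Both $P_i$ and the initial law may depend arbitrarily on $U_i$.

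**Assumption 2 (Unit-specific effect modification).** For a function $\tau_i:\mathcal W\to[-1,1]$ determined by $U_i$, and for every $t$,

$$\mathbb E[Y_{it}(1)-Y_{it}(0)\mid U_i,W_{i0},\dots,W_{it}]=\tau_i(W_{it}).$$

**Assumption 3 (Staggered rollout).** The starting date is $S_i\in\{0,\dots,T,\infty\}$. Given $U_i$, all states and all potential outcomes, the events $S_i=t$ and $S_i=\infty$ have known probabilities

$$p_t(\overline X_{it})\ge\eta/(T+1),\qquad p_\infty(\overline X_{iT})\ge\eta .$$

We observe $S_i$ and $X_{it}$ for $t\le\min\{S_i,T\}$. We also observe $Y_{it}(1)$ if $S_i=t$, and $Y_{i0}(0),\dots,Y_{iT}(0)$ if $S_i=\infty$.

Under these assumptions, the law of $(U_i,W_{it})$ given a fixed number of measured lags can change with $t$. Both temporal transportability conditions of Forastiere et al. can therefore fail. The chains may be reducible or periodic, and a unit may occupy a state at date $H$ that it never visited in the window.

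We call the dynamics *persistent* if $P_i(w,w)\ge\eta$ for all $i$ and $w$. This is imposed only where stated.

### 4.2 Approximate identification without temporal transportability

The next result takes the place of the g-formula.

**Proposition 1 (Forecasting weights).** *Fix $\kappa$ in one of the following cases:*

*(a) $\kappa>h/2$;*

*(b) $k=1$ and $\kappa=h/2$;*

*(c) $k=1$, the dynamics are persistent, and $\kappa=\ell/2$.*

*For any $1\le d\le T<H$, there are real functions $\omega_0,\dots,\omega_T$ with $|\omega_t|\le Ce^{d/4}/T$ such that*

$$\Big|\mathbb E\sum_{t=0}^T\omega_t(\overline X_t)\,\tau(W_t)-\mathbb E\,\tau(W_H)\Big|\le C\exp\{-c\,d\,(T/H)^\kappa\}. \tag{2}$$

*The same functions work for every initial law, every transition matrix supported on $\mathcal G$ (persistent in case (c)), and every $\tau:\mathcal W\to[-1,1]$.*

The weights do not depend on a unit's dynamics, so these need not be estimated. Put

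$$\Delta_{it}=\frac{\mathbb I(S_i=t)\,Y_{it}(1)}{p_t(\overline X_{it})}-\frac{\mathbb I(S_i=\infty)\,Y_{it}(0)}{p_\infty(\overline X_{iT})},\qquad 
\widehat\theta_H=\frac1N\sum_{i=1}^N\sum_{t=0}^T\omega_t(\overline X_{it})\Delta_{it}. \tag{3}$$

Every nonzero term is observed.

### 4.3 The forecast horizon

Fix a design satisfying Assumption 3. Let

$$R^*=\inf_{\widehat\theta}\ \sup\ \mathbb E|\widehat\theta-\theta_H|,$$

where the infimum is over all estimators and the supremum is over all laws satisfying Assumptions 1 and 2.

**Theorem 1 (Minimax risk).** *Let $d=\min\{T,\log N\}$.*

*(i) With or without persistence,*
$$R^*\ge c\exp\{-C\,d\,(T/H)^{\ell/2}\}.$$

*(ii) For every $\varepsilon>0$,*
$$R^*\le C\exp\{-c\,d\,(T/H)^{h/2+\varepsilon}\}.$$

*(iii) If $k=1$, then (ii) holds with $\varepsilon=0$. If the dynamics are also persistent, it holds with exponent $\ell/2$.*

*The estimator (3) attains the upper bounds. The same bounds, with $d=T$, hold for the largest width of the identified set of $\theta_H$.*

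The following consequence is immediate.

**Corollary 1 (Horizon).** *Let $N,T\to\infty$ under Assumptions 1–3.*

* *Suppose $\ell=h$. Then $R^*\to0$ if $H\le Td^{2/h-\varepsilon}$ for some $\varepsilon>0$, and $R^*$ stays away from zero if $H\ge Td^{2/h}$.*
* *Suppose $k=1$ and the dynamics are persistent. Then, for every transition diagram, $R^*\to0$ if and only if $H=o(Td^{2/\ell})$.*

**Remark 1 (Unlimited data).** Even when the observed law is known exactly, the worst-case identified set has width bounded away from zero from date $T^{1+2/\ell}$ onwards.

**Remark 2 (The value of measurement).** Take $k$ measured and $h$ unmeasured levels with a complete diagram. Ignoring the measurements and extrapolating past effect estimates gives the exponent $2/(kh)$ in (1). Using each unit's measured trajectory raises it to $2/h$. For example, measuring one of two interacting binary modifiers raises the exponent from $1/2$ to $1$.

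## 5. Predicting the Impact of Time-Varying Treatments

### 5.1 Causal estimand

We now allow treatments to recur, to affect the modifiers, and to be confounded by $U_i$. Take $\mathcal W=\{1,\dots,k\}\times\{1,\dots,h\}$ with $k,h\ge2$, a complete diagram, and the first coordinate measured. We observe $(X_{it},Z_{it},Y_{it})$ for $t\le T$, where $Z_{it}\in\{0,1\}$ and $Y_{it}\in[0,1]$.

**Assumption 4 (Sequential ignorability given the type).** Given $U_i$ and everything up to and including $W_{it}$, the treatment equals $z$ with probability $\pi_i(z\mid X_{it})\ge\eta$. Given also $Z_{it}=z$, the pair $(Y_{it},W_{i,t+1})$ has law $K_{i,z}(W_{it},\cdot)$. Intervening on treatments leaves these kernels unchanged. The initial law, $\pi_i$ and $K_{i,z}$ are unknown functions of $U_i$.

Thus $U_i$ is an unmeasured confounder, and $X_{it}$ is a time-dependent confounder affected by earlier treatment. The unmeasured coordinate can affect outcomes, effects and future states, but does not directly affect assignment.

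Fix a length $Q$ and a sequence $\overline z=(z_0,\dots,z_{Q-1})$. Let $\mu_H(\overline z)$ be the mean of $Y_{i,H+Q-1}$ when treatment follows its natural course before $H$ and is then set to $\overline z$. The estimand is $\mu_H(\overline z)-\mu_H(\overline z')$ for two fixed sequences. Write $R^{**}$ for its minimax absolute-error risk under Assumption 4.

### 5.2 The forecast horizon under unmeasured time-invariant confounding

**Theorem 2.** *Let $d=\min\{T,\log N\}$ and $0<\varepsilon<1/2$. Under Assumption 4,*

$$R^{**}\le C\exp\{-c\,d\,(T/H)^{h/2+\varepsilon}\}+C\sqrt{\log(2T)/T}.$$

*If $\overline z$ and $\overline z'$ differ in their last entry, then*

$$R^{**}\ge c\exp\{-C\,d\,(T/H)^{h/2-\varepsilon}\}.$$

*For such contrasts, as $N,T\to\infty$, uniformly consistent forecasting is possible when $H\le Td^{2/h-\varepsilon}$ and impossible when $H\ge Td^{2/h+\varepsilon}$.*

The lower bound covers one-day interventions and the comparison of $Q$ treated days with $Q$ untreated days. It holds even if treatments are known to be fair coin flips. Time-invariant confounding therefore does not change the horizon exponent.

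## 6. Potential Issues Limiting the Results

The modifiers must take finitely many values, and each unit's mechanism must be constant in time. A change of regime is covered when it is a move of that unit's finite-state chain. Interference and calendar shocks common to all units are not covered.

The results describe worst-case rates with the state space fixed. The constants are not optimized and can be very large when $n$ is large. They do not yet give a numerical planning rule for a small panel.

Two gaps remain. When some modifiers are measured, we determine the horizon only up to a factor $d^{o(1)}$. For restricted diagrams with $\ell<h$, Theorem 1 places its exponent between $2/h$ and $2/\ell$, and settles it only in the persistent case with nothing measured.

Finally, Section 4 assumes no treatment before the target date, and Section 5 assumes the natural course. This choice is immaterial under the finite carry-over assumption of Forastiere et al., provided the specified treatments cover the carry-over window. We do not address a new policy sustained throughout the gap.

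## 7. Conclusions and Discussion

For independent units with finite-state Markov modifiers, measuring all the modifiers is not necessary for forecasting an average causal effect. What is left unmeasured determines how far the forecast can reach. Table 1 lists some cases of Theorem 1.

**Table 1.** Forecast horizons for a staggered rollout, with $d=\min\{T,\log N\}$.

| Unmeasured modifiers | Measured levels | Horizon |
|---|---|---|
| $h\ge2$ unrestricted levels | any fixed number | $Td^{2/h-o(1)}$ |
| $m$ unrestricted binary variables | any fixed number | $Td^{2^{1-m}-o(1)}$ |
| Finitely many irreversible stages | any fixed number | $Td^{1-o(1)}$ |
| $h\ge2$ unrestricted levels | nothing measured | $Td^{2/h}$ |
| Persistent, moving only between adjacent ordered levels | nothing measured | $Td$ |
| Persistent, with longest cycle $\ell$ | nothing measured | $Td^{2/\ell}$ |

For long-range forecasts, these exponents favor measuring modifiers that can cycle over those that change irreversibly. Natural next steps are to compute good weights for moderate $N$ and $T$, and to find the exponent for every partially measured diagram.

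## Appendix: Proofs

We omit the unit index. The norm $\|\cdot\|$ is the largest absolute row sum. A matrix is substochastic if it is nonnegative and its row sums are at most one.

### A.1 Preliminaries

For $1<\alpha\le2$, let

$$\Omega_\alpha=\{1\}\cup\{\zeta:\ |\zeta|\le1,\ |\arg(1-\zeta)|\le\pi-\alpha\pi/2\}.$$

This set is convex and grows as $\alpha$ decreases. It contains a disc about $0$ when $\alpha<2$. We use the following published result.

**Eigenvalue bound** (Kellogg and Stephens, 1978, extending Dmitriev and Dynkin, 1946). Suppose a nonnegative matrix has spectral radius $\rho$, and its graph has no simple cycle longer than $m$. If $m=2$, its eigenvalues are real. If $m\ge3$, each eigenvalue satisfies $\operatorname{Re}\zeta+|\operatorname{Im}\zeta|\tan(\pi/m)\le\rho$. In particular, if $\rho\le1$, all eigenvalues lie in $\Omega_{1+2/m}$.

**Lemma 1.** *Let $M$ be an $n\times n$ substochastic matrix with spectrum in $\Omega_\alpha$, or a scalar in $\Omega_\alpha$. Put $L=I-M$. If $z\ne0$ and $\delta=\alpha\pi/2-|\arg z|>0$, then*

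$$\|z(z+L)^{-1}\|\le\{\sin(\delta/2)\}^{-n}. \tag{4}$$

*Proof.* The angle between $z$ and a nonzero eigenvalue $\mu$ of $L$ is at most $\pi-\delta$. Hence $|z+\mu|\ge(|z|+|\mu|)\sin(\delta/2)$, which proves the scalar case.

In the matrix case, each entry of $\operatorname{adj}(z+L)$ is a sum over self-avoiding paths. Each term is the product of the entries of $M$ along the path, times the determinant of $z+L$ on the remaining states. The principal minors of $L$ are nonnegative, so these entries are polynomials in $z$ with nonnegative coefficients. Since $|z|(|z|+L)^{-1}$ is substochastic,

$$\|z\operatorname{adj}(z+L)\|\le\big\||z|\operatorname{adj}(|z|+L)\big\|\le\det(|z|+L)\le\prod_\mu(|z|+|\mu|).$$

Divide by $\prod_\mu|z+\mu|$. $\square$

Let $E_j$ be the diagonal projection onto the states with measured value $j$. An *observable polynomial* is a complex linear combination of words in the noncommuting letters $M,E_1,\dots,E_k$. Ordinary polynomials in $M$ are a special case. We use three measures of such a polynomial:

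* its *degree* is the largest number of letters $M$ in a word;
* its *size* is the sum of the absolute values of its coefficients;
* its *cost* is $\max\{1,\text{degree},\log\text{size}\}$.

The cost of a sum or product is at most the sum of the costs. For an ordinary polynomial $p$, we have $\operatorname{cost}(p(R))\le2\operatorname{cost}(p)\operatorname{cost}(R)$.

### A.2 Approximation by ordinary polynomials

**Lemma 2.** *Fix $1<\alpha\le2$ and $0\le\varphi<\alpha\pi/2$.*

*(a) Let $m\ge1$ be an integer, $0<|y|\le1$ and $|\arg y|\le\varphi$. There is a polynomial $p_y$, continuous in $y$, of degree at most $m$ and size at most $C^m$, with the following property. For every $s>0$ and every $L$ satisfying (4), with $z=sy$ and $G=s(s+L)^{-1}$,*

$$\|z(z+L)^{-1}-G\,p_y(G)\|\le C\exp(-cm|y|^{1/\alpha}).$$

*(b) For fixed $b\ge1$ and every $0<v\le1/2$, there is a polynomial of cost at most $C_b\,v^{-1/\alpha}\log(e/v)$ that is within $v^b$ of $\{1-(1-v)\zeta\}^{-1}$ on $(1+v/2)\Omega_\alpha$.*

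*Proof.* **Step 1. Conformal expansion.** For $|\xi|<1$, put $u=(1-\xi)/(1+\xi)$ and $y(\xi)=u^\alpha$. Define

$$\Psi(\xi)=(1-\xi)^{-n-2}\,sy(\xi)\{sy(\xi)+L\}^{-1}=\sum_{j\ge0}\Psi_j\xi^j .$$

In (4) we have $\delta=\alpha(\pi/2-|\arg u|)\ge\cos(\arg u)\ge(1-|\xi|)/|1-\xi|$. Therefore

$$\|\Psi(\xi)\|\le C(1-|\xi|)^{-n}|1-\xi|^{-2}.$$

The mean of $|1-\xi|^{-2}$ on $|\xi|=r$ is $(1-r^2)^{-1}$. Cauchy's formula at $r=1-1/(j+2)$ gives $\|\Psi_j\|\le C(j+1)^{n+1}$.

**Step 2. Coefficients.** Near $\xi=0$, we have $sy(sy+L)^{-1}=\sum_{i\ge0}y(1-y)^iG^{i+1}$. Since $y(0)=1$, it follows that $\Psi_j=\sum_{i\le j}b_{ji}G^{i+1}$, where $b_{ji}$ is the $j$th Taylor coefficient of $(1-\xi)^{-n-2}y(1-y)^i$. Cauchy's formula on $|\xi|=1/2$ gives $|b_{ji}|\le C^{j+1}$.

**Step 3. Truncation.** Given $y$, take $u=y^{1/\alpha}$ and $\xi=(1-u)/(1+u)$. Then $|1-\xi|\le2|u|$ and $1-|\xi|^2\ge\operatorname{Re}u\ge c|u|$. Define $p_y$ by

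$$Gp_y(G)=(1-\xi)^{n+2}\sum_{j\le m}\Psi_j\xi^j .$$

Its size is at most $C^m$, and its error is at most

$$C|u|^{n+2}\sum_{j>m}(j+1)^{n+1}e^{-c|u|j}\le Ce^{-c|u|m/2}.$$

This proves (a).

**Step 4. Part (b).** Write $\zeta=(1+v/2)\zeta'$, and define $y\in[v/2,1]$ by $(1-v)(1+v/2)=1/(1+y)$. The function to be approximated is $(1+y)/(y+1-\zeta')$.

Apply (a) with $s=1$ and $L=1-\zeta'$. This approximates $y/(y+1-\zeta')$ by a polynomial in $1/(2-\zeta')$. That approximant is analytic and bounded by $C^m$ on $|\zeta'|\le3/2$. For $C'$ large, its Taylor polynomial of degree $C'm$ is within $e^{-m}$ of it on the unit disc and has size at most $C^m$. Multiply by $(1+y)/y$, and take $m$ to be a sufficiently large multiple of $v^{-1/\alpha}\log(e/v)$. $\square$

### A.3 Eliminating the measured levels

Let $\mathcal M_h$ be the set of substochastic matrices on $\mathcal W$ in whose graph at most $h$ mutually reachable states share a measured value. Their spectra need not lie in $\Omega_{1+2/h}$. The next lemma shows that observable polynomials nevertheless do almost as well as if they did.

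**Lemma 3.** *Fix $1<\alpha<1+2/h$. There is $\varepsilon_0>0$ with the following property. For $m\ge1$, $0<|z|\le\varepsilon_0$ and $|\arg z|\le\pi/2+\pi/(2n)$, there is an observable polynomial $R_z$ of cost at most $m$, measurable in $z$, such that*

$$\sup_{M\in\mathcal M_h}\|z(z+I-M)^{-1}-R_z(M)\|\le C\exp(-cm|z|^{1/\alpha}).$$

*Proof.* Choose $\beta\in(\alpha,1+2/h)$ and an integer $J\ge1$ with $(1+k/J)/\beta<1/\alpha$. Note that $\beta<2$.

**Step 1. A recursion over levels and time scales.** Put $F_j=E_1+\dots+E_j$ and $F_0=0$. For $s>0$, define the substochastic matrix

$$G_j(s)=sF_j(s+I-F_jMF_j)^{-1}=\sum_{g\ge0}\frac{s}{(1+s)^{g+1}}F_j(MF_j)^g. \tag{5}$$

It runs the chain for a geometric time and keeps the paths whose measured values all lie in $\{1,\dots,j\}$. For $0<v<1$, the resolvent identity reads

$$G_j(vs)=vG_j(s)\{I-(1-v)G_j(s)\}^{-1}.$$

For $j\ge1$, define

$$V=\{I-(1-v)G_{j-1}(s)\}^{-1}=I+\frac{1-v}{v}G_{j-1}(vs),\qquad K=V\{G_j(s)-G_{j-1}(s)\}. \tag{6}$$

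Then $I-(1-v)G_j(s)=V^{-1}\{I-(1-v)K\}$, so

$$G_j(vs)=v\,G_j(s)\,\{I-(1-v)K\}^{-1}\,V. \tag{7}$$

**Step 2. The spectrum of $K$.** We have $V\ge0$, $\|V\|\le1/v$ and $K\ge0$. Moreover,

$$\{G_j(s)-G_{j-1}(s)\}\mathbf 1\le\{I-(1-v)G_{j-1}(s)\}\mathbf 1,$$

so $K$ is substochastic.

Split each path at its first visit to measured level $j$, as in stochastic complementation (Meyer, 1989). This gives

$$G_j(s)-G_{j-1}(s)=BE_jG_j(s),\qquad B=\sum_{g\ge0}(1+s)^{-g}(F_{j-1}M)^g .$$

Hence $K=(VBE_j)(E_jG_j(s))$ has the same nonzero eigenvalues as $E_jG_j(s)VBE_j$.

The latter is a nonnegative matrix on level $j$. Its $(w,w')$ entry is positive only if $w'$ is reachable from $w$ under $M$. Its irreducible diagonal blocks therefore have at most $h$ states. The eigenvalue bound gives

$$\operatorname{spec}K\subset\Omega_{1+2/h}\subset\Omega_\beta .$$

**Step 3. Induction.** For $0<v\le1/2$, put $\Lambda=v^{-1/\beta}\log(e/v)$. We claim the following for fixed $i\ge0$, $0\le j\le k$ and $a\ge1$.

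> Some observable polynomial of cost at most $C_{i,j,a}\Lambda^{i+j}$ is within $v^a$ of $G_j(v^i)$, uniformly on $\mathcal M_h$.

We use induction on $i+j$, for all $a$ simultaneously. If $j=0$, the matrix is zero. If $i=0$ and $j\ge1$, truncate (5) after $C_a\log(e/v)$ terms.

For the pair $(i+1,j)$ with $j\ge1$, take $s=v^i$. By induction, the matrices $G_j(v^i)$, $G_{j-1}(v^i)$ and $G_{j-1}(v^{i+1})$ have approximants of accuracy $v^b$ and cost at most $C_b\Lambda^{i+j}$. The constant $b$ will be chosen large. Substitution in (6) gives polynomials $\widehat V,\widehat K$ with errors at most $Cv^{b-1}$ and cost at most $C_b\Lambda^{i+j}$.

Points outside the interior of $(1+v/2)\Omega_\beta$ are at distance at least $cv$ from $\Omega_\beta$. This holds because $\Omega_\beta$ is convex and contains a disc about zero. At such points, Step 2 and Cramer's rule give $\|(\zeta-K)^{-1}\|\le Cv^{-n}$. For large $b$, a Neumann series shows that $\zeta-\widehat K$ is also invertible there, and that the two resolvents differ by at most $Cv^{b-1-2n}$.

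Take $p$ from Lemma 2(b), with $\beta$ in place of $\alpha$. The function it approximates has modulus at most $2/v$ on $(1+v/2)\Omega_\beta$. Cauchy's formula on the boundary of that set gives

$$\|p(\widehat K)-\{I-(1-v)K\}^{-1}\|\le Cv^{b-2n-2}.$$

Substitution in (7) approximates $G_j(v^{i+1})$ within $Cv^{b-2n-2}$, where $C$ does not depend on $b$. Since $v\le1/2$, this is at most $v^a$ for $b$ large. The cost is at most $C_b\Lambda^{i+j+1}$, which proves the claim.

**Step 4. Complex arguments.** Let $\varepsilon_0=2^{-J}$, $s=|z|$, $v=s^{1/J}$ and $L=I-M$. The spectrum of $M$ lies in $\Omega_{1+2/n}$. Apply Lemma 2(a) with exponent $1+2/n$ and $y=z/s$. It gives a polynomial in $G_k(s)=s(s+L)^{-1}$, of cost at most $C\log(e/s)$, that is within $s/12$ of $z(z+L)^{-1}$.

On matrices of norm at most two, this polynomial has Lipschitz constant at most $s^{-C}$. Insert the approximant of $G_k(v^J)$ from Step 3, with $a$ large, and divide by $z$. We obtain an observable polynomial $R$ with

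$$\|(z+L)^{-1}-R\|\le1/6,\qquad \operatorname{cost}(R)\le C\Lambda^{J+k}\log(e/s)\le Cs^{-1/\alpha}.$$

**Step 5. Exponential accuracy.** Since $\|z+L\|\le3$, the residual $D=I-(z+L)R$ has norm at most $1/2$. Put

$$R_z=zR\sum_{g<g_0}D^g=z(z+L)^{-1}(I-D^{g_0}),\qquad g_0=\lfloor cms^{1/\alpha}\rfloor .$$

For $c$ small, its cost is at most $m$. By Lemma 1, its error is at most $C2^{-g_0}$. All coefficients in the construction are piecewise continuous in $z$. $\square$

### A.4 Proof of Proposition 1

Put $\alpha=1+1/\kappa$ and $A=d(T/H)^\kappa$. If $A$ is below any fixed constant, zero weights suffice. We may therefore assume that $A$ is large, and hence that $d$ and $T$ are large.

Let $q=n!$ in cases (a) and (b), and $q=1$ in case (c). Write $H=t_0+qH'$ with $0\le t_0<q$, so that $H/(2q)\le H'\le H$. Set

$$L=I-P^q,\qquad s=d/T,\qquad G=s(s+L)^{-1}=\sum_{g\ge0}\vartheta(1-\vartheta)^gP^{qg},\qquad \vartheta=\frac{s}{1+s}.$$

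**Step 1. A contour formula.** We use the standard contour for Ritt operators (Le Merdy, 2014). The eigenvalues of all the admissible matrices $P^q$ form a compact set $\Theta\subset\Omega_{1+2/n}$.

This set meets the unit circle only at $1$. In cases (a) and (b), the reason is that unimodular eigenvalues of $P$ are roots of unity of order at most $n$. In case (c), every eigenvalue satisfies $|\zeta-\eta|\le1-\eta$.

Choose $\varphi\in(\pi/2,\pi/2+\pi/(4n)]$ close enough to $\pi/2$ that $\Theta\setminus\{1\}$ lies in the interior of the convex hull of $\{1\}$ and $\{|\zeta|\le\sin\varphi\}$. Put $r_0=|\cos\varphi|$. The boundary of this hull consists of a circular arc and the two segments $1+ue^{\pm\mathrm i\varphi}$, $0\le u\le r_0$.

The arc is at positive distance from $\Theta$, so the resolvents are uniformly bounded on it. On the segments, Lemma 1 applies and $|1+ue^{\pm\mathrm i\varphi}|\le e^{-r_0u/2}$.

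For $1/H'\le\rho\le r\le r_0$, define a path $\Gamma$ as follows. It runs from $re^{-\mathrm i\varphi}$ to $\rho e^{-\mathrm i\varphi}$, then counterclockwise along $|z|=\rho$ to $\rho e^{\mathrm i\varphi}$, and then to $re^{\mathrm i\varphi}$. Close $1+\Gamma$ along the boundary of the hull. Cauchy's formula and the preceding bounds give

$$\Big\|P^{qH'}-\frac1{2\pi\mathrm i}\int_\Gamma(1+z)^{H'}(z+L)^{-1}dz\Big\|\le Ce^{-cH'r},\qquad
\int_\Gamma|1+z|^{H'}\frac{|dz|}{|z|}\le Ce^{H\rho}. \tag{8}$$

**Step 2. Approximation on the contour.** Take $r=\varepsilon_1s$ for a small constant $\varepsilon_1\le r_0$. We claim that for $z\in\Gamma$ and every integer $m\ge1$, some observable polynomial $\widetilde R_z$ of degree at most $m$ and size at most $C_1^m$ satisfies

$$\|z(z+L)^{-1}-G\widetilde R_z(G)\|\le C\exp\{-c_0m(|z|/s)^{1/\alpha}\}. \tag{9}$$

In case (b), the irreducible blocks of $P^q$ have at most $h$ states. In case (c), the graph of $P$ has no cycle longer than $\ell$. In both cases the spectrum of $P^q$ lies in $\Omega_\alpha$, and Lemmas 1 and 2(a) give (9).

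In case (a), we have $G\in\mathcal M_h$. From $LG=s(I-G)$ we obtain

$$z(z+L)^{-1}=G\,z'(z'+I-G)^{-1},\qquad z'=z/(s-z).$$

For small $\varepsilon_1$, we have $|z|/(2s)\le|z'|\le\varepsilon_0$ and $|\arg z'|\le\pi/2+\pi/(2n)$. Lemma 3, applied to $G$ at $z'$, gives (9).

**Step 3. Choice of parameters.** Take $m=\lfloor c_1d\rfloor$, with $c_1$ so small that $(2C_1)^m\le e^{d/(64q)}$. Take $\rho=\varepsilon_2s(T/H)^{\kappa+1}$. Then

$$H\rho=\varepsilon_2A,\qquad c_0m(\rho/s)^{1/\alpha}\ge(c_0c_1/2)\,\varepsilon_2^{1/\alpha}A.$$

Since $\alpha>1$, we can fix $\varepsilon_2\le\min\{\varepsilon_1,1/(64q)\}$ so that the last expression is at least $2\varepsilon_2A$. The requirement $\rho\ge1/H'$ holds because $A$ is large.

Let $R$ be the polynomial whose coefficients are the real parts of those of

$$\frac1{2\pi\mathrm i}\int_\Gamma(1+z)^{H'}\widetilde R_z\,\frac{dz}z .$$

By (8), (9) and $H'r\ge cd\ge cA$,

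$$\|P^H-P^{t_0}GR(G)\|\le Ce^{-cA},\qquad \operatorname{size}(R)\le C\,2^{-m}e^{d/(32q)}. \tag{10}$$

**Step 4. Conversion to weights.** Draw independent variables $g_1,g_2,\dots$ with $\Pr(g_i=g)=\vartheta(1-\vartheta)^g$, independently of the chain. Put $t_j=t_0+q(g_1+\dots+g_j)$.

Consider a word of $R$ of degree $j$. Evaluate it at $G$, multiply on the left by $P^{t_0}G$, apply the result to $\tau$, and average over the initial state. By the Markov property, this gives

$$\mathbb E\big[\phi(X_{t_1},\dots,X_{t_{j+1}})\,\tau(W_{t_{j+1}})\big],$$

where $\phi$ is the indicator of the conditions imposed by the projections in the word. Define

$$\omega_t(x_0,\dots,x_t)=\sum_{\text{words}}(\text{coefficient})\times\mathbb E_g\big[\phi(x_{t_1},\dots,x_{t_{j+1}})\,\mathbb I(t_{j+1}=t)\big].$$

Since $\Pr(t_{j+1}=t)\le\vartheta\le d/T$, (10) gives $|\omega_t|\le Ce^{d/4}/T$.

It remains to discard the dates $t>T$. The number $b=(1-\vartheta/2)/(1-\vartheta)$ satisfies $\mathbb E\,b^{g_1}=2$ and $b\ge e^{\vartheta/4}$. Also $(T-t_0)/q\ge T/(2q)$ and $\vartheta\ge d/(2T)$. Markov's inequality gives

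$$\Pr(t_{m+1}>T)\le2^{m+1}e^{-d/(16q)}.$$

By (10), the discarded terms total at most $Ce^{-d/(32q)}\le Ce^{-cA}$. This proves (2). $\square$

### A.5 Effects that cancel in the observed window

**Lemma 4.** *Fix $1<\alpha\le2$ and $0<\gamma_0\le1/8$, and put $\kappa=1/(\alpha-1)$. For integers $2\le D\le T+1\le H$, there are complex random variables $\lambda,\zeta$ with $|\zeta|\le1$, $\lambda\in\Omega_\alpha$ and $|1-\lambda|\le4\gamma_0$, such that $a_t=\mathbb E\operatorname{Re}(\zeta\lambda^t)$ satisfies*

$$a_0=0,\qquad\sum_{t=1}^T|a_t-a_{t-1}|\le2e^{-D}\,\mathbb I(D\le T),\qquad a_H\ge c\exp\{-CD(T/H)^\kappa\}.$$

*If $\alpha<2$, then $\lambda$ is almost surely nonreal. The constants depend only on $\alpha$ and $\gamma_0$.*

*Proof.* **Step 1. An auxiliary random walk.** Put

$$\gamma=\min\Big\{\frac{\gamma_0D}{T+1},\frac{D^\alpha}{4H}\Big\},\qquad f(\xi)=\xi+\gamma(1-\xi)^\alpha,\qquad\lambda(\xi)=\frac{f(\xi)}{\xi}.$$

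The coefficients $f_j$ of $f$ are nonnegative and sum to one. This is a critical offspring law of the kind studied by Slack (1968).

Consider a walk started at zero that takes the step $j-1$ with probability $f_j$. Let $\sigma_j$ be its hitting time of $-j$. The walk has no step below $-1$, so $\sigma_j$ is a sum of $j$ independent copies of $\sigma_1$. Optional stopping of $\xi^{\text{position}}\lambda(\xi)^{-t}$ gives

$$\mathbb E\,\lambda(\xi)^{-\sigma_j}=\xi^j,\qquad0<\xi<1. \tag{11}$$

Let $\sigma=\sigma_{D'}$, where $D'$ is independent of the walk and uniform on $\{D,\dots,2D-1\}$. Let $\sigma'$ be an independent copy of $\sigma$. Define

$$\tilde a_t=\Pr(\sigma\le t<\sigma+\sigma').$$

**Step 2. Integral representation.** Put $F(\xi)=D^{-1}\sum_{j=D}^{2D-1}\xi^j$. By (11),

$$\sum_{t\ge0}\tilde a_t\,\lambda(\xi)^{-t-1}=\frac{F(1-F)}{\lambda(\xi)-1}.$$

This identity extends analytically to small complex $\xi$. The map $\lambda$ is conformal from a neighborhood of $0$ onto a neighborhood of $\infty$, and $-\lambda'/(\lambda-1)=\alpha/(1-\xi)+1/\xi$. Extract coefficients by Cauchy's formula and move the contour to the unit circle. The result is

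$$\tilde a_t=\frac1{2\pi}\int_{-\pi}^\pi\lambda(e^{\mathrm i\theta})^t\,\Pi(e^{\mathrm i\theta})\,d\theta,\qquad\Pi=F(1-F)\Big(1+\frac{\alpha\xi}{1-\xi}\Big).$$

Here $\Pi$ is a polynomial. On the circle, $|F|\le\min\{1,\pi/(D|\theta|)\}$ and $|1-F|\le\min\{2,2D|\theta|\}$. Hence $B=(2\pi)^{-1}\int|\Pi|\,d\theta$ is at most an absolute constant $B_0\ge1$.

Draw $\theta$ with density $|\Pi|/(2\pi B)$. Set $\lambda=\lambda(e^{\mathrm i\theta})$ and $\zeta=(B/B_0)\,\Pi/|\Pi|$. Then $a_t=\tilde a_t/B_0$. Direct calculation gives

$$|\lambda|\le1,\qquad|1-\lambda|=\gamma|2\sin(\theta/2)|^\alpha\le4\gamma_0,\qquad|\arg(1-\lambda)|=(1-\alpha/2)(\pi-|\theta|).$$

This proves the assertions about $\lambda$.

**Step 3. The observed window.** Clearly $\tilde a_0=0$, and the variation of $\tilde a$ on $\{0,\dots,T\}$ is at most $2\Pr(\sigma\le T)$. The event $\sigma\le T$ requires $D$ downward steps. Its probability is zero if $D>T$, and is otherwise at most

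$$\binom TD\gamma^D\le(e/8)^D\le e^{-D}.$$

**Step 4. The target date.** We have $\tilde a_H\ge\Pr(\sigma\le H)\Pr(\sigma'>H)$. At $\xi=1-1/D$, we have $\lambda(\xi)-1\le1/(2H)$. So (11) gives

$$\Pr(\sigma'\le H)\le\lambda(\xi)^H\xi^D\le e^{-1/2}.$$

It remains to bound $\Pr(\sigma\le H)$ from below.

At $\xi=1-1/(2j)$, we have $\xi^j\ge1/2$ and $\lambda(\xi)\ge1+\gamma j^{-\alpha}/4$. For $y=12j^\alpha/\gamma$, it follows that $\lambda(\xi)^{-y}\le1/4$. Hence (11) implies

$$\Pr(\sigma_j\le12j^\alpha/\gamma)\ge1/4. \tag{12}$$

Put

$$J=\Big\lceil\Big(\frac{108D^\alpha}{\gamma H}\Big)^\kappa\Big\rceil\le C\{1+D(T/H)^\kappa\}.$$

Suppose $J\le D$. Apply (12) to $J$ successive descents, each of depth $j=\lceil2D/J\rceil\le3D/J$. With probability at least $4^{-J}$, their total duration is at most $108J^{1-\alpha}D^\alpha/\gamma\le H$. Thus $\Pr(\sigma\le H)\ge4^{-J}$.

Suppose $J>D$, and let $y=\lfloor H/D\rfloor\ge H/(2D)$. Then $\gamma y\ge c$. Considering the first nonzero step gives

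$$\Pr(\sigma_1\le y)\ge\{1-(1-\alpha\gamma)^y\}/\alpha\ge c.$$

Thus $\Pr(\sigma\le H)\ge D^{-1}c^D\ge e^{-CJ}$. In both cases, the bound on $J$ completes the proof. $\square$

### A.6 Proof of Theorem 1

**Step 1. Upper bounds.** Assumptions 2 and 3 give

$$\mathbb E[\omega_t(\overline X_t)\Delta_t]=\mathbb E[\omega_t(\overline X_t)\tau(W_t)].$$

Apply Proposition 1 conditionally on $U$. The bias of (3) is at most the right side of (2). Each unit's contribution is bounded by $Ce^{d/4}$, so the standard deviation of (3) is at most $Ce^{d/4}N^{-1/2}\le Ce^{-d/4}$. This proves (ii) and (iii).

Two models with the same observed law give (3) the same expectation. Taking $d=T$ in Proposition 1 therefore bounds the width of the identified set.

**Step 2. Reduction of the lower bound.** Apply Lemma 4 with

$$\alpha=1+2/\ell,\qquad\gamma_0=\sin(\pi/\ell)/8,\qquad D=\min\{T+1,\lceil\log(8N)\rceil\}\le Cd.$$

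We construct two models, labelled $\pm$, whose estimands differ by $a_H$. Their observed laws for one unit will be within $2e^{-D}\mathbb I(D\le T)$ in total variation. The laws of the samples are then within $1/4$, and Le Cam's two-point bound gives $R^*\ge3a_H/8$. Taking $D=T+1$ instead gives identical observed laws, and hence the lower bound on the identified set.

In both models $Y_t(0)=0$, and unused states are absorbing. All holding probabilities will be at least $1/2$, so the models are persistent.

**Step 3. The case $\ell=2$.** Here $\lambda\in[1/2,1]$. Choose an edge $w\to w'$ with $w\ne w'$. A unit of type $(\lambda,\zeta)$ starts at $w$ with probability $(1\pm\operatorname{Re}\zeta)/2$, and otherwise at $w'$. In each period it stays at $w$ with probability $\lambda$, and otherwise moves permanently to $w'$. Set $Y_t(1)=\mathbb I(W_t=w)$.

The two values of $\Pr(W_t=w)$ differ by $a_t$. These probabilities determine the law of the path. The laws of the paths up to $T$ therefore differ in total variation by

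$$\tfrac12\Big(\sum_{t=1}^T|a_t-a_{t-1}|+|a_T|\Big)\le2e^{-D}\,\mathbb I(D\le T).$$

The data are generated from this path in the same way in both models, so the same bound holds for the observed laws.

**Step 4. The case $\ell\ge3$.** We realize each $\lambda$ as an eigenvalue of a chain on a directed $\ell$-cycle of $\mathcal G$ on which $x$ is constant. Put $\mu=1-\lambda$. By conjugation we may suppose that $\arg\mu=-\psi$, with $0<\psi\le\pi/2-\pi/\ell$.

For each $\beta\in(0,\pi-\psi)$, the ray $\{1-\mu/b:b>0\}$ contains exactly one point of argument $\beta$. Its modulus is $\sin\psi/\sin(\psi+\beta)$.

Take one point of argument $\beta_1\in[2\pi/\ell,\pi-\psi)$, and $\ell-1$ copies of the point of argument $(2\pi-\beta_1)/(\ell-1)$. Their product is a positive real number. It is at most one when $\beta_1=2\pi/\ell$, and tends to infinity as $\beta_1\uparrow\pi-\psi$. Choose the smallest $\beta_1$ at which it equals one. This gives positive numbers $b_1,\dots,b_\ell$ with

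$$\prod_{j=1}^\ell(1-\mu/b_j)=1.$$

Each factor has argument in $[\pi/\ell,\pi]$, so its distance from $1$ is at least $\sin(\pi/\ell)$. Hence $b_j\le|\mu|/\sin(\pi/\ell)\le1/2$.

Let the chain advance from the $j$th state of the cycle with probability $b_j$, and otherwise stay. The rule $g(j+1)=(1-\mu/b_j)g(j)$ defines a right eigenvector with eigenvalue $\lambda$. Start the chain where $|g|$ is largest, and normalize $g$ to equal one there. Then $|g|\le1$ and $\mathbb E[g(W_t)\mid\lambda,\zeta]=\lambda^t$.

Given the type and the states, let $Y_t(1)$ be Bernoulli with mean

$$\tfrac12\big[1\pm\operatorname{Re}\{\zeta g(W_t)\}\big].$$

The two models' means at date $t$ differ by $a_t$. Since $X_t$ is constant, the starting date is independent of the type, states and outcomes. The data reveal at most one treated outcome per unit. The observed laws are thus within $\max_{t\le T}|a_t|\le2e^{-D}\mathbb I(D\le T)$ in total variation. $\square$

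### A.7 Proof of Theorem 2

For the upper bound, it suffices to estimate $\mu_H(\overline z)$, and we may assume that $T$ is large. Put $T_1=\lfloor T/2\rfloor$ and $b=\lfloor T/4\rfloor$. Given $U$, the natural state process is a time-homogeneous Markov chain, with matrix $P$ say. Steps 1 and 2 are conditional on $U$.

**Step 1. Waiting times in place of inverse probabilities.** We combine inverse sampling (Haldane, 1945) with the array representation of a chain (Billingsley, 1961).

Fix $t$. For each measured level $x$, list the treatments received at successive visits to $x$ from date $t+Q$ onwards. By Assumption 4, we may generate the process by drawing these lists in advance. They are then independent infinite sequences of independent draws from $\pi(\cdot\mid x)$, and are independent of the past.

For $j=0,\dots,Q-1$ in turn, read unused entries from the list for $X_{t+j}$ until $z_j$ appears. Let $N_j$ be the number read. Given the past, the $N_j$ are independent geometric variables with means $1/\pi(z_j\mid X_{t+j})$. Define

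$$\Delta_t^*=Y_{t+Q-1}\prod_{j=0}^{Q-1}\mathbb I(Z_{t+j}=z_j)\,N_j .$$

Inverse probability weighting shows that the mean of $\Delta_H^*$ is the unit's mean outcome under $\overline z$. Also $\mathbb E(\Delta_t^*)^2\le C$.

Let $\Delta_t=\Delta_t^*$ if every entry read is actually used by the process before date $t+Q+b$, and let $\Delta_t=0$ otherwise. This variable is observed for $t\le T_1$. Given everything up to and including $W_t$, its mean is $\psi(W_t)$ for a function $\psi:\mathcal W\to[0,1]$ that does not depend on $t$.

**Step 2. The required entries are usually available.** Fix $w$, and put $u_t=\Pr(W_t=w)$. For $t\ge b$ and integers $1\le g\le b/n$, the Cayley–Hamilton theorem for $P^g$ gives $u_t\le\sum_{i=1}^n\binom ni u_{t-ig}$. Averaging over $g$ yields

$$u_t\le\frac Cb\sum_{t'=t-b}^{t-1}u_{t'}. \tag{13}$$

Let $v_r$ be the probability that the chain started at $w$ is at $w$ fewer than $r$ times in the next $b$ periods. Among $b$ consecutive dates, at most $r$ visits to $w$ can be followed by so few returns. Hence $v_r\sum_{t'=t-b}^{t-1}u_{t'}\le r$. By (13), $u_tv_r\le Cr/b$.

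If $\Delta_H\ne\Delta_H^*$, one of two events occurs. Either $\sum_jN_j>r$, or for some $j<Q$ the state $W_{H+j}$ recurs fewer than $r+Q$ times in the next $b$ periods. Summing over $j$ and $w$ gives

$$\Pr(\Delta_H\ne\Delta_H^*)\le Ce^{-cr}+C(r+Q)/b.$$

Take $r=\lceil C\log T\rceil$, apply the Cauchy–Schwarz inequality, and average over $U$. We obtain

$$|\mathbb E\,\psi(W_H)-\mu_H(\overline z)|\le C\sqrt{\log T/T}. \tag{14}$$

**Step 3. Upper bound.** Use the weights of Proposition 1(a) with window $T_1$, parameter $d_1=\max\{1,d/3\}$ and $\kappa=h/2+\varepsilon$. Estimate $\mu_H(\overline z)$ by the sample mean of

$$\sum_{t\le T_1}\omega_t(\overline X_t)\Delta_t .$$

Its bias is bounded by (2), applied to $\psi$ given $U$, plus (14). By Minkowski's inequality, each unit's contribution has $L^2$ norm at most $Ce^{d/4}$. The standard deviation of the mean is therefore at most $Ce^{-d/4}$. This proves the upper bound.

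**Step 4. Lower bound.** Let treatments be fair coin flips that do not affect the state, and put $Y_t=Z_t\,\mathbb I(X_t=1)$. Up to sign, the estimand is then $\Pr(X_{H+Q-1}=1)$. We use Lemma 4 at date $H+Q-1$, with $D$ as in Section A.6.

If $h=2$, use Step 3 of that section with $x(w)=1$ and $x(w')=2$.

If $h\ge3$, take $\kappa=h/2-\varepsilon$, so that $\alpha=1+1/\kappa>1+2/h$. Put $\mu=1-\lambda$ and $\rho=1-\delta|\mu|$, where $0<\delta<1/2$. We have

$$1-\lambda/\rho=(\mu-\delta|\mu|)/\rho,\qquad|\arg\mu|\le\pi-\alpha\pi/2<\pi/2-\pi/h.$$

For sufficiently small constants $\delta$ and $\gamma_0$, the number $\lambda/\rho$ therefore lies in the triangle with vertices $1$ and $e^{\pm2\pi\mathrm i/h}$.

Identify the unmeasured levels with the integers modulo $h$. Use the barycentric coordinates of $\lambda/\rho$ as the probabilities of the steps $0$ and $\pm1$. The resulting stochastic matrix $B$ has eigenvector $\chi(j)=e^{2\pi\mathrm ij/h}$ with eigenvalue $\lambda/\rho$. In the model labelled $\pm$, put

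$$g(j)=1\pm\delta\operatorname{Re}\{\zeta\chi(j)\},\qquad M(j,j')=\rho\,B(j,j')\,g(j')/g(j).$$

The matrix $M$ is substochastic, because

$$g-\rho Bg=\delta|\mu|\pm\delta\operatorname{Re}(\zeta\mu\chi)\ge0.$$

Let the unit move by $M$ within measured level $1$, and send the remaining probability to an absorbing state at level $2$. Start it at unmeasured level $0$ of measured level $1$ with probability $g(0)/2$, and otherwise in the absorbing state. Then

$$\Pr(X_t=1\mid\lambda,\zeta)=\tfrac12\{\rho^t\pm\delta\operatorname{Re}(\zeta\lambda^t)\}.$$

The two models' values of $\Pr(X_t=1)$ differ by $\delta a_t$. These probabilities determine the law of the measured path, and hence the law of all the data. As in Section A.6, the two sample laws are within $1/4$ in total variation, while the estimands differ by $\delta a_{H+Q-1}$. Le Cam's bound and Lemma 4 give the stated lower bound.

The horizon statement follows by applying both risk bounds with a sufficiently small value in place of $\varepsilon$. $\square$
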